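\documentclass[hidelinks,12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\E}{\mathbf E}

\title{A Short Equilibrium Analysis of Concave Pro-rata Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concave pro-rata game, $n \ge 2$ players split a concave function of their
total contribution in proportion to what each contributed. Suppose that this
payout starts at zero, becomes positive, and returns to zero. We give a short
proof of the theorem of Johnson, Diamandis, Evans, de Valence, and Angeris: the
game has a symmetric, pure, strict equilibrium, there is no other equilibrium
if the payout is differentiable, and the price of anarchy is $\Omega(n)$. One
identity for the marginal payoffs gives both existence and uniqueness. The
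proof does not use concavity of the players' payoffs, drops the strictness
hypothesis of the original, and gives uniqueness even among correlated
equilibria. We also show that uniqueness can fail without differentiability.
\end{abstract}

\section*{Introduction}
An exchange that executes many orders as one batch has to divide the proceeds,
and a natural rule is to divide them in proportion to order size. Each trader's
return then depends on how much the others submit. Johnson, Diamandis, Evans,
de Valence, and Angeris~\cite{JDE} modeled this as a \emph{concave pro-rata
game}. Their main theorem identifies the equilibrium through a maximization
problem in one variable and, for differentiable payouts, shows that it is the
only one, even if players may randomize.

Their proof establishes one property at a time. Perspective transforms and
composition rules give strict concavity of each payoff, under a strictness
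hypothesis on the payout. Jensen's inequality then excludes mixing, a case
analysis excludes zero contributions and nonpositive payouts, and a comparison
of pairs of players excludes asymmetry. A separate calculation checks that the
remaining candidate is an equilibrium.

The game is also a symmetric Cournot oligopoly with concave industry revenue.
Uniqueness results in that setting go back to Murphy, Sherali, and
Soyster~\cite{MSS}, whose theorem was given a simple proof by von Mouche and
Quartieri~\cite{MQ}; see also Watts~\cite{Watts}. These results allow the
players to differ, but they concern pure strategies, so mixing still has to be
excluded by a separate argument.

We replace this sequence of steps with one observation. At any profile other
than the candidate, let each player consider a small unilateral step toward her
candidate action. The first-order gains add up to two nonnegative terms, one
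measuring the error in the total and the other the variance of the
contributions, and at least one term is positive. If a single player is away
from the candidate, she gains by moving back, which gives existence. In
general somebody gains, which gives uniqueness. Purity, positivity, and
symmetry need no arguments of their own.

Inequalities of this kind are well known. They are the special case of Rosen's
condition~\cite{Rosen}, suitably weakened, in which one of the two profiles is
the equilibrium, and Mertikopoulos and Zhou~\cite{MZ} study them under the name
\emph{variational stability}. The small-step deviation that rules out random
play is due to Neyman~\cite{Neyman} and Ui~\cite{Ui}. We give that argument in
full, since our payoffs can be singular at the origin. Uniqueness of correlated
equilibrium was proved for linear Cournot models by Liu~\cite{Liu} and for some
nonlinear ones by Yi~\cite{Yi}; see~\cite{SW} for related criteria and more
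recent references. Our contribution is the identity~\eqref{eq:identity}, which
proves the inequality directly from concavity of the payout, and its use for
both halves of the theorem.

\paragraph{This paper.} We state and prove the theorem in~\S\ref{sec:game},
using only basic facts about concave functions of one variable and Fatou's
lemma. In~\S\ref{sec:dex} we apply it to arbitrage on a batched exchange.
Appendix~\ref{app:kinks}, which the main proof does not use, treats uniqueness
for payouts with kinks.

\section{The game and its equilibrium}\label{sec:game}
Each of $n \ge 2$ players chooses a contribution $x_i \ge 0$. Writing
$s = \ones^Tx$ for the total, player $i$ receives
\[
U_i(x) = x_i\,p(s), \qquad \text{where} \qquad p(t) = \frac{f(t)}{t},
\]
and $U_i(0) = 0$. We call $f$ the \emph{payout} and $p$ the \emph{rate}. (A lone
player would simply maximize $f$.)

\paragraph{Assumptions.} Throughout, $f: \reals_+ \to \reals$ is concave and
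\begin{equation}\label{eq:assume}
f(0) = f(w) = 0 < f(z) \quad \text{for some } 0 < z < w.
\end{equation}
Primes denote right derivatives, which exist on $(0, \infty)$. By concavity,
$f$ is bounded above, locally Lipschitz on $(0,\infty)$, positive on $(0, w)$,
and negative on $(w, \infty)$. Both $p$ and $f'$ are nonincreasing, and
$f'(w) < 0$. The paper~\cite{JDE} also assumes that
\begin{equation}\label{eq:chord}
f(\alpha t) > \alpha f(t) \quad \text{for all } t > 0 \text{ and } 0 < \alpha < 1.
\end{equation}
We do not assume this outside the appendix.

\paragraph{Definitions.} A random vector $X$ in $\reals_+^n$ is a
\emph{correlated equilibrium} if
\[
\E\, U_i(\delta(X_i), X_{-i}) \le \E\, U_i(X)
\]
for each $i$ and each measurable $\delta: \reals_+ \to \reals_+$, where $X_{-i}$
lists the other players' contributions. Payoffs are bounded above, so these
expectations exist, and $\delta = 0$ shows that the right side is finite. Nash
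equilibria, pure or mixed, are the correlated equilibria with independent
entries. A pure equilibrium is \emph{strict} if every unilateral change of
strategy lowers the deviator's payoff. The \emph{price of anarchy} is $\sup f$
divided by the total payoff in the worst Nash equilibrium.

\paragraph{Theorem.} \emph{Let $n \ge 2$ and let $f$ be concave and
satisfy~\eqref{eq:assume}. Then $t^{n-1}f(t)$ has a unique maximizer $q$ over
$t \ge 0$, and the following hold.}
\begin{enumerate}
\item[(a)] \emph{The profile $x^\star = (q/n)\ones$ is a strict Nash
equilibrium.}
\item[(b)] \emph{If $f$ is differentiable on $(0, \infty)$, then $x^\star$ is
the only correlated equilibrium, and so the only Nash equilibrium, pure or
mixed.}
\item[(c)] \emph{For fixed $f$, we have $\sup f/f(q) = \Omega(n)$, so the price
of anarchy is $\Omega(n)$.}
\end{enumerate}
The uniqueness proof in~\cite{JDE} is also written for differentiable $f$. A
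remark there asserts that it extends to the general case, but
appendix~\ref{app:kinks} gives a counterexample and determines exactly when the
extension holds.

\subsection{The basic inequality}
Let $a = q/n$, and let $D_i(x)$ be the right derivative of $U_i$ with respect to
$x_i$. We will show that
\begin{equation}\label{eq:basic}
\sum_{i=1}^n (a - x_i)D_i(x) > 0 \quad \text{for every } x \in \reals_+^n
\text{ with } x \ne x^\star.
\end{equation}

\paragraph{The maximizer.} The function $t^{n-1}f(t)$ is continuous on
$\reals_+$ and positive exactly on $(0, w)$, where its logarithm
$(n-1)\log t + \log f(t)$ is strictly concave. It therefore has a unique
maximizer $q$, and $0 < q < w$. The right derivative of the logarithm is
$n\,m(t)/f(t)$, where
\[
m(t) = \frac{(n-1)p(t) + f'(t)}{n} = p(t) + \frac tn\,p'(t).
\]
Hence
\begin{equation}\label{eq:signs}
m > 0 \text{ on } (0, q), \qquad m(q) \le 0, \qquad m < 0 \text{ on } (q, \infty),
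\end{equation}
where for $t \ge w$ we use $p(t) \le 0$ and $f'(t) < 0$. Since
$m(q) \le 0 < p(q)$, we also have $p'(q) < 0$.

\paragraph{The identity.} For $x \ne 0$, put $d_i = x_i - s/n$. Then
\[
a - x_i = \frac{q - s}{n} - d_i, \qquad
D_i(x) = p(s) + x_ip'(s) = m(s) + d_i\,p'(s).
\]
Multiply and sum over $i$. The $d_i$ sum to zero, so the cross terms vanish:
\begin{equation}\label{eq:identity}
\sum_{i=1}^n (a - x_i)D_i(x) = (q - s)\,m(s) + |p'(s)|\sum_{i=1}^n d_i^2.
\end{equation}
If $s \ne q$, the first term on the right is positive by~\eqref{eq:signs}. If
$s = q$, it is zero, and the second is positive unless $x = x^\star$. Finally,
at $x = 0$ we have $D_i(0) = \lim_{t \downarrow 0}p(t) \in (0, \infty]$ for
every $i$. This proves~\eqref{eq:basic}.

\subsection{Existence of a strict equilibrium}
Let $u(t)$ be the payoff of a player who contributes $t$ while everyone else
contributes $a$. At this profile, \eqref{eq:basic} reads
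\[
(a - t)\,u'(t) > 0 \quad \text{for } t \ne a.
\]
The function $u$ is locally Lipschitz, since the total is at least
$(n-1)a > 0$. So it increases strictly on $[0, a]$ and decreases strictly on
$[a, \infty)$. Every strategy other than $a$, pure or mixed, is therefore
strictly worse, which proves~(a).

\subsection{Uniqueness}\label{sec:unique}
Let $f$ be differentiable on $(0,\infty)$ and let $X$ be a correlated
equilibrium. A contribution above $w$ always earns a negative payoff and is
better replaced by $0$, so $X \in [0, w]^n$ almost surely.

For $0 < \eps < 1$, let $G_i^\eps(x)$ be the gain to player $i$ from replacing
$x_i$ by $x_i + \eps(a - x_i)$. Then $\E\,G_i^\eps(X) \le 0$ by the definition
of equilibrium, and
\[
G_i^\eps(x)/\eps \to (a - x_i)D_i(x) \quad \text{as } \eps \downarrow 0.
\]
(This is the only use of differentiability: a player with $x_i > a$ moves to
the left.) We check below that these quotients are bounded below by a constant.
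Fatou's lemma then gives $\E[(a - X_i)D_i(X)] \le 0$ for each $i$, so
\[
\E \sum_{i=1}^n (a - X_i)D_i(X) \le 0.
\]
The sum is zero at $x^\star$ and positive elsewhere by~\eqref{eq:basic}. Hence
$X = x^\star$ almost surely, which proves~(b).

\paragraph{The lower bound.} Let $x \in [0,w]^n$. The step has length at most
$\eps w$, and the new total $\tilde s$ is at most $nw$. A step up cannot raise
the rate, so it cannot raise the other players' payoffs. All payoffs add up to
the payout, so in this case
\[
G_i^\eps(x) \ge f(\tilde s) - f(s) \ge -\eps w\,|f'(nw)|.
\]
A step down cannot lower the rate, and occurs only if $s \ge x_i > a$. In this
case
\[
G_i^\eps(x) \ge -(s - \tilde s)\,p(s) \ge -\eps w\,p(a).
\]

\subsection{Payoff at equilibrium}
For~(c) we keep the short calculation of~\cite{JDE}. The inequality
$m(q) \le 0$, together with $q < w$, gives
$(n-1)f(q) \le -qf'(q) \le w|f'(w)|$. The total payoff at $x^\star$ is $f(q)$,
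so the price of anarchy is at least
\[
\frac{\sup f}{f(q)} \ge (n-1)\,\frac{\sup f}{w|f'(w)|}.
\]
The last fraction is positive and does not depend on $n$. This completes the
proof of the theorem.

Note also that $f'(q) < 0$, so every maximizer of $f$ is at most $q$. If $f$ is
differentiable at $q$, it follows that $f(q) < \sup f$: the players contribute
strictly more than is collectively best.

\section{Batched exchanges}\label{sec:dex}
In the arbitrage game of~\cite{JDE}, a batch of size $t$ is traded with a market
maker for $g(t)$, and each unit contributed costs $c > 0$ on an external market.
The payout is $f(t) = g(t) - ct$.

Suppose that $g$ is concave, bounded, and differentiable, with $g(0) = 0$ and
$g'(0) > c$. Then~\eqref{eq:assume} holds, and the whole theorem applies to any
$n \ge 2$ arbitrageurs. This includes market makers that quote a constant price
for small trades, which~\eqref{eq:chord} excludes. By~(b), the arbitrageurs also
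cannot sustain a better outcome by using a shared signal, or a mediator whose
recommendations are not binding.

\section{Conclusion}
For a concave payout satisfying~\eqref{eq:assume}, the players' combined
incentive to move toward $x^\star$ splits into a term for the total and a term
for the variance. This shows that $x^\star$ is a strict equilibrium and, when
the payout is differentiable, that it is the only correlated equilibrium. The
cancellation in~\eqref{eq:identity} relies on all players having the same
target $a$. We do not know whether an equally short argument covers players with
different costs.

\appendix
\section{Relaxing differentiability}\label{app:kinks}
Parts (a) and (c) of the theorem allow $f$ to have kinks. Part (b) can fail for
such $f$, even if $f$ is strictly concave and we consider only pure equilibria.

\paragraph{Counterexample.} Take $n = 2$ and
\[
f(t) = \min\{2t - t^2,\; 4t - 3t^2\}.
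\]
This function is strictly concave, so it satisfies~\eqref{eq:chord}, and it
satisfies~\eqref{eq:assume} with $z = 1$ and $w = 4/3$. The payoff from playing
$t$ against $y$ is $t\min\{2 - t - y,\, 4 - 3t - 3y\}$, which is concave in $t$.
At $t = 1 - y$ its left and right derivatives are $1 - t$ and $1 - 3t$. So
$(t, 1-t)$ is an equilibrium for every $t \in [1/3, 2/3]$.

\paragraph{All Nash equilibria.} We now determine what is true for
nondifferentiable payouts under the hypotheses of~\cite{JDE}. Let $n \ge 2$, let
$f$ be concave and satisfy~\eqref{eq:assume} and~\eqref{eq:chord}, and write
$p'_-$ for the left derivative of $p$. \emph{The Nash equilibria are exactly the
pure profiles with total $s = q$ such that}
\begin{equation}\label{eq:kink}
p(s) + x_i\,p'(s) \le 0 \le p(s) + x_i\,p'_-(s), \qquad i = 1, \dots, n.
\end{equation}
\emph{The equilibrium is unique if and only if a one-sided derivative of
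$t^{n-1}f(t)$ vanishes at $q$.} In particular, differentiability at the single
point $q$ suffices. With or without it, the price of anarchy equals
$\sup f/f(q)$.

\paragraph{Proof.} Here we follow the traditional route through concavity, as
in~\cite{JDE}. If the others contribute $y > 0$ in total, the payoff from
playing $t$ has right derivative
\[
(1 - \theta)\,p(t+y) + \theta f'(t+y), \qquad \theta = \frac{t}{t+y} < 1.
\]
As $t$ grows, $p$ decreases strictly by~\eqref{eq:chord}, $f'$ does not
increase, and weight shifts from $p$ to $f' \le p$. So the payoff is strictly
concave in $t$. If $y = 0$, the payoff is $f(t)$, which is concave.

Let $X$ be a Nash equilibrium. As in~\S\ref{sec:unique}, it lies in $[0,w]^n$.
If all opponents of player $i$ played $0$ almost surely, then $X_i$ would
maximize $f$ almost surely. We would then have $X_i \le q$, and any opponent
would gain by playing $(w - q)/2$. So each player faces a positive total with
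positive probability. Her expected payoff is then strictly concave, and her
strategy is pure. Thus $X$ is a fixed profile $x$ with total $s > 0$.

Optimality gives the left inequality in~\eqref{eq:kink} for every player, and
the right inequality for every player with $x_i > 0$. The right inequality is
impossible for $s \ge w$, where $p(s) \le 0$ and $p'_-(s) < 0$. So $p(s) > 0$,
the left inequality forces every $x_i$ to be positive, and~\eqref{eq:kink} holds
for all $i$. Averaging over $i$ gives
\begin{equation}\label{eq:average}
p(s) + \frac sn\,p'(s) \le 0 \le p(s) + \frac sn\,p'_-(s).
\end{equation}
Up to a positive factor, the outer terms are the one-sided derivatives of
$t^{n-1}f(t)$ at $s$. This function is log-concave on $(0,w)$, so $s = q$.
Conversely, \eqref{eq:kink} implies equilibrium, because the payoffs are
concave.

If either inequality in~\eqref{eq:average} is tight at $s = q$, then the
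corresponding inequality in~\eqref{eq:kink} is tight for every $i$. Since
$p(q) > 0$, this forces $x = x^\star$. If both are strict, then every profile
with total $q$ close enough to $x^\star$ satisfies~\eqref{eq:kink}, and there is
a continuum of equilibria.

\end{document}
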